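# The Limits of the Taut String Approach to Statistical Inverse Problems: Lower Bounds and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-step methods that replace Gaussian regression data by their taut string estimate, and then solve an inverse problem from this estimate alone, are studied for an arbitrary second step. At the tube radius used by Kim, Pokojovy and Wan, the best worst-case risk is shown to have the order of the error of *deterministic* optimal recovery. This holds for every linear forward operator and every convex symmetric set of states with $L^2$-bounded image. In this setting, Lipschitz stability is necessary for the rate $n^{-1/2}$. Over balls of piecewise Hölder signals, the order of the $W^{s-1,p}$-risk ($0\le s\le1$, $1\le p<\infty$) is found for all radii between $1$ and $n$ times the noise level, both for the taut string itself and, if $s\neq1/2$, for the best second step. Finally, for $2<p<\infty$, the best $L^p$-rate of taut strings over a ball of functions of bounded variation is shown to be $n^{-1/(p+1)}$, even if the tube has an arbitrary prescribed profile and is scaled by an oracle.

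**Key words:** inverse problems; taut string estimator; total variation denoising; minimax lower bounds; optimal recovery

**MSC (2020):** 62G08, 62G20, 62C20, 65J20

## 1 Introduction

Let $\mathscr X$ be a real vector space with a seminorm $\|\cdot\|_{\mathscr X}$, and let $\mathcal A\colon\mathscr X\to L^2((0,1))$ be a forward operator. A state $x$ is to be recovered from noisy local averages of the signal $\mu=\mathcal A(x)$,

$$y_k=\theta_k+\xi_k,\qquad \theta_k:=n\int_{(k-1)/n}^{k/n}\mu(t)\,\mathrm dt\qquad\text{for }1\le k\le n. \tag{1.1}$$

The $\xi_k$ are iid standard normal, the known noise intensity having been scaled to one. In [11], Kim, Pokojovy and Wan proposed a recovery strategy of the following form:

I) Compute the taut string estimate $\hat\mu_\lambda$ from a tube of radius $\lambda$ around the partial sums of the data.

II) Compute a state estimate $\Psi(\hat\mu_\lambda)$ without returning to the data.

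Their $\Psi$ is a Tikhonov regularization. Their radius is $\lambda=C_0\sqrt n$ in our normalization, in which partial sums are not divided by $n$. For piecewise Hölder signals, they obtain the rate $n^{-1/2}$ in $W^{-1,p}$ and state the rate $n^{-(1-s)/2}$ in $W^{s-1,p}$ [11, Theorems 2.4 and 2.8]. Under a Lipschitz stability assumption, which they call restrictive, the rate $n^{-1/2}$ passes to the state [11, Theorem 3.5 and Remark 3.6].

The present paper determines how much can be gained by a sharper analysis, by another radius or by another second step.

- For piecewise $\alpha$-Hölder signals and $\lambda=C_0\sqrt n$, the exact worst-case rate in $W^{s-1,p}$ is $n^{-\gamma/2}$ with $\gamma=\min\{1-\frac{s}{1+\alpha},\,1-s+\frac1p\}$. No second step improves on it. Theorem 2.6 treats all $1\le\lambda\le n$.
- For linear $\mathcal A$ on a convex symmetric set with bounded image, Step I) with $\lambda=C_0\sqrt n$ makes white noise as harmful as the worst deterministic error of size $n^{-1/2}$ in $W^{-1,\infty}$ (Theorem 3.1). Hence, Lipschitz stability is necessary for the uniform rate $n^{-1/2}$.
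- For $2<p<\infty$, taut strings converge in $L^p$ over a ball of functions of bounded variation at the rate $n^{-1/(p+1)}$ at best. No prescribed tube profile and no data-driven scaling of it can change this (Theorem 2.10).

The taut string estimator of Davies and Kovac [2] coincides with total variation denoising [9, 13]. Mammen and van de Geer [13] proved that it attains the minimax rate $n^{-1/3}$ in $L^2$ under bounded variation. Local error bounds are given in [1, 6, 16], and pointwise limit laws for step signals at the radius $C_0\sqrt n$ in [8]. For $L^p$-loss, del Álamo, Li and Munk [3] showed in the white noise model that the minimax rate under bounded variation is $n^{-\min\{1/3,1/p\}}$ up to logarithms, and attained it with a multiscale estimator. The rate $n^{-1/(p+1)}$ is slower for every $p>2$.

The closest earlier lower bound known to us is due to Fan and Guan [7]. They proved that total variation denoising is not minimax under squared error for step signals with few jumps, and Theorem 2.10 is in the same spirit. Upper bounds for other two-step methods can be found in [12]. We know of no earlier lower bound specific to the taut string that covers all functions of it. Our main tool is Proposition 2.4: certain perturbations, even when plainly visible in the data, leave the string exactly unchanged with probability at least $1/2$.

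The paper is organized as follows. Section 2 develops this tool and derives the sharp regression rates. Section 3 treats state recovery, and Section 4 revisits two applications from [11]. A thresholding argument of standard type is deferred to the Appendix.

## 2 Sharp Rates for Taut String Regression

### 2.1 Function Spaces and Notation

Throughout, $p\in[1,\infty)$ and $s\in[0,1]$, and $\|\cdot\|_p$ is the norm of $L^p((0,1))$.

- The *primitive* of $f$ is $F(t):=\int_0^tf$. Let $\|f\|_*:=\max|F|$ and $\|f\|_{s-1,p}:=\|F\|_{W^{s,p}((0,1))}$. For $0<s<1$, we use the Slobodeckij norm
$$\|F\|_{W^{s,p}}^p=\|F\|_p^p+\int_0^1\!\!\int_0^1\frac{|F(t)-F(t')|^p}{|t-t'|^{1+sp}}\,\mathrm dt\,\mathrm dt'.$$
The proofs in [11] also measure errors through primitives.
- For $\beta>0$, let $\mathcal H^\beta(L)$ be the ball of radius $L$ in the Hölder space $C^\beta([0,1])$. For integer $\beta$, the derivative of order $\beta-1$ is required to be Lipschitz.
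- For $\alpha\in(0,1]$, let $\mathcal P^\alpha_m(L)$ consist of all $\mu$ for which $[0,1]$ splits into at most $m$ intervals, on each of which $\mu$ has $C^\alpha$-norm at most $L$.
- For $v\in\mathbb R^n$, let $v^\circ_k:=v_1+\dots+v_k$ and $v_0^\circ:=0$. For a set $I$ of indices, let $v(I):=\sum_{k\in I}v_k$.

We abbreviate
$$\delta:=\lambda/n.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$. They hide constants that depend on fixed parameters, but not on $n$, $\lambda$ or the signal. The total variation distance $d_{\mathrm{TV}}$ takes values in $[0,1]$.

We will use Le Cam's two-point bound (cf. [15, Chapter 2]). If two parameters are at distance $d$ and their laws satisfy $d_{\mathrm{TV}}\le1-\kappa$, then every estimator has risk at least $\kappa d/2$ at one of them.

### 2.2 The Taut String Estimator

The taut string is the shortest polygon from $(0,0)$ to $(n,y^\circ_n)$ that stays within $\lambda$ of $y^\circ$. Its vector of slopes $v=\mathcal T_\lambda(y)$ is the unique minimizer of $\frac12\sum(y_k-v_k)^2+\lambda\sum|v_{k+1}-v_k|$, see [9, 13]. We call $k$ a *convex knot* if $v_{k+1}>v_k$ and a *concave knot* if $v_{k+1}<v_k$. By the first-order conditions, $v=\mathcal T_\lambda(y)$ if and only if

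$$v^\circ_k=y^\circ_k+\lambda z_k,\qquad |z_k|\le1,\qquad z_0=z_n=0,\qquad z_k=\begin{cases}1&\text{at convex knots,}\\-1&\text{at concave knots.}\end{cases} \tag{2.1}$$

The estimate $\hat\mu_\lambda$ equals $v_k$ on the $k$-th cell $(\frac{k-1}n,\frac kn]$. A *second step* is any function $\Psi$ of $\hat\mu_\lambda$ with measurable loss. It may depend on $n$, $\lambda$ and the parameter set. Since $\mathcal T_0(y)=y$, the choice $\lambda=0$ corresponds to estimation from the raw data.

Let $S$, $M$ and $N$ be the primitives of $\hat\mu_\lambda$, of $\mu$ and of the step function with values $\xi_k$. Comparing $M$ with its linear interpolant on the grid, we get

$$\max|S-M-N|\le\delta+\max_k\int_{(k-1)/n}^{k/n}|\mu|. \tag{2.2}$$

For $f\in L^2$, the variable $\int f\,\mathrm dN$ is centered normal with variance at most $\|f\|_2^2/n$.

The next lemma is a variant of the pointwise bound of Chatterjee [1] and uses the same level set argument.

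**Lemma 2.1.** *Let $\lambda>0$. There are random variables $Z(t)\geq 0$ with $\mathbf P\{Z(t)>u\}\le4e^{-\lambda u}$ for $u>0$ such that, for all $t\in(0,1]$ and $b\in[\frac1n,1]$,*
$$|\hat\mu_\lambda(t)-\mu(t)|\le\sup_{|t'-t|\le3b}|\mu(t')-\mu(t)|+\frac{3\delta}{b}+Z(t).$$

*Proof.* Let $t$ lie in the $k$-th cell. Put $Z(t):=\max_I(|\xi(I)|-\lambda)_+/|I|$, where $I$ runs over the integer intervals containing $k$. If $Z(t)>u$, we split the maximizing interval at $k$. One of the two resulting random walks then exceeds $\lambda/2+ul$ in absolute value at some time $l$. By the exponential martingale inequality, this has probability at most $4e^{-\lambda u}$.

Let $h:=\lceil nb\rceil$. Let $I=(i,j]\ni k$ be the largest interval of indices within distance $h$ of $k$ on which $v\ge v_k$. Then
$$|I|v_k\le v(I)=y(I)+\lambda(z_j-z_i).$$
Suppose $|I|<h$. Then $i$ is a convex knot or $0$, and $j$ is a concave knot or $n$. Since $|I|<n$, at least one of them is a knot, so $z_j-z_i\le-1$. If instead $|I|\ge h$, then $z_j-z_i\le2\le-1+3|I|/h$. In both cases,
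$$v_k\le\max_I\theta+3\lambda/h+Z(t).$$
All cells of $I$ lie within $3b$ of $t$, which gives the upper estimate. The lower one is symmetric. □

### 2.3 Invisible Perturbations

Let $Q_\theta$ denote the law of $\mathcal T_\lambda(\theta+\xi)$. We begin with wide tubes, in which the string is straight with positive probability.

**Lemma 2.2.** *For every $C_0>0$, there is $\kappa>0$ with the following property. If $\lambda\ge C_0\sqrt n$, $\max|\theta^\circ|\le\lambda/4$, $\max|\tilde\theta^\circ|\le\lambda/4$ and $|\theta_n^\circ-\tilde\theta^\circ_n|\le\sqrt n$, then $d_{\mathrm{TV}}(Q_\theta,Q_{\tilde\theta})\le1-\kappa$.*

*Proof.* The event $\{\max_k|\xi^\circ_k-\frac kn\xi^\circ_n|\le\lambda/2\}$ is independent of $\xi_n^\circ$. Its probability is at least the probability $2\kappa>0$ that a Brownian bridge stays in $[-C_0/2,C_0/2]$. On this event, the constant vector with entries $y_n^\circ/n$ satisfies Equation (2.1). Hence, $Q_\theta$ dominates $2\kappa$ times the law of this vector, and likewise for $\tilde\theta$. The two normal laws of $y_n^\circ/n$ have means at most one standard deviation apart, so they share mass at least $1/2$. □

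For $\lambda\ll\sqrt n$, the noise bends the string many times and a local argument is needed.

**Lemma 2.3.** *Let $U\subset\{1,\dots,n-1\}$ and $y_k^\circ=\tilde y_k^\circ$ for $k\notin U$. If neither $v=\mathcal T_\lambda(y)$ nor $\tilde v=\mathcal T_\lambda(\tilde y)$ has a knot in $U$, then $v=\tilde v$.*

*Proof.* With $d_k:=v_{k+1}-v_k$ and $\tilde d_k:=\tilde v_{k+1}-\tilde v_k$, summation by parts gives
$$\sum_k(v_k-\tilde v_k)^2=-\sum_{k=1}^{n-1}(v_k^\circ-\tilde v_k^\circ)(d_k-\tilde d_k)=-\lambda\sum_{k\notin U}(z_k-\tilde z_k)(d_k-\tilde d_k).$$
By Equation (2.1), every term of the last sum is nonnegative. □

**Proposition 2.4.** *For every interval $A\subset[0,1]$ of positive length and every $C_0>0$, there is $\eta>0$ with the following property. Let $\lambda\le C_0\sqrt n$, let $k_0$ be an integer in the middle third of $nA$, and let $h$ be an integer with $1\le h\le\eta\lambda^2$. Suppose*

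- *$|\theta^\circ_k|\le\eta\lambda$ and $|\tilde\theta_k^\circ|\le\eta\lambda$ for $k\in nA$,*
- *$\theta_k^\circ=\tilde\theta_k^\circ$ for $|k-k_0|\ge h$.*

*Then $\mathcal T_\lambda(\theta+\xi)=\mathcal T_\lambda(\tilde\theta+\xi)$ with probability at least $1/2$. In particular, $d_{\mathrm{TV}}(Q_\theta,Q_{\tilde\theta})\le1/2$.*

*Proof.* By Lemma 2.3, it suffices to show that, with probability at least $3/4$, the vector $v=\mathcal T_\lambda(\theta+\xi)$ has no knot within distance $h$ of $k_0$. The same argument then applies to $\tilde\theta$.

Let $a:=\min\{56^{-2},|A|/(7C_0^2)\}$ and $w:=\lfloor a\lambda^2\rfloor$. Then $[k_0-2w,k_0+2w]\subset nA$. Since $\lambda^2\ge1/\eta$, taking $\eta\le1/8$ small ensures that $w\ge a\lambda^2/2$, that $h\le w/2$ and that $w$ is as large as we wish.

*Step 1: A good event.* Put $B_k:=\xi_k^\circ-\xi^\circ_{k_0}$. By Kolmogorov's inequality,
$$\max_{|k-k_0|\le2w}|B_k|\le7\sqrt w\qquad\text{and}\qquad\max_{|k-k_0|\le h}|B_k|\le7\sqrt h \tag{2.3}$$
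hold outside an event of probability $6/49<1/8$. The second differences $G_l:=B_{k_0+l}+B_{k_0-l}$ form a random walk with $\mathcal N(0,2)$ steps. By Donsker's theorem, there is an absolute constant $c_1>0$ such that, for large $w$,
$$\min_{l\le w}G_l<-c_1\sqrt w\qquad\text{and}\qquad\max_{l\le w}G_l>c_1\sqrt w \tag{2.4}$$
with probability at least $7/8$. Assume (2.3) and (2.4) from now on.

Write $X_k:=\theta^\circ_k+B_k$ and $Y_k:=X_k+\lambda z_k$. Up to a common additive constant, these are the center of the tube and the string. For $|k-k_0|\le2w$, we have $|X_k|\le\lambda/4$. In this range, therefore, $|Y_k|\le5\lambda/4$, with $Y_k\ge3\lambda/4$ at convex knots and $Y_k\le-3\lambda/4$ at concave knots.

*Step 2: All knots in $[k_0-w,k_0+w]$ have the same type.* Otherwise, this interval contains consecutive knots $i<j$ of opposite types. By symmetry, let $i$ be convex. The slope of $Y$ on $[i,j]$ is then at most $-3\lambda/(4w)$. Let $i'$ be the last concave knot in $[i-w,i)$, or $i':=i-w$ if there is none. As $Y$ is convex on $[i',j]$,
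$$Y_{i'}\ge\tfrac34\lambda+\tfrac{3\lambda}{4w}(i-i').$$
Thus, $i'$ is not a concave knot. But then $i'=i-w$ and $Y_{i'}\ge3\lambda/2$, a contradiction.

*Step 3: There is no knot within distance $h$ of $k_0$.* Suppose $i$ is such a knot, by symmetry a convex one. By Step 2, $Y$ is convex on $[k_0-w,k_0+w]$. It lies below $X+\lambda$ and touches it at $i$. Hence,
$$X_k\ge X_i+v_i(k-i)\qquad\text{for }|k-k_0|\le w.$$
Choosing $k=k_0\pm w$ gives $|v_i|\le\lambda/w$. Adding the inequalities for $k=k_0\pm l$, we find for all $l\le w$
$$G_l\ge-14\sqrt h-4\eta\lambda-2\lambda h/w\ge-\big(14\sqrt\eta+4\eta+4\eta/a\big)\lambda.$$
Since $\sqrt w\ge\lambda\sqrt{a/2}$, this contradicts (2.4) for small $\eta$. □

We now feed these facts into Assouad's method (cf. [15, Chapter 2]). In the next lemma, $\|f\|$ is either $\|f\|_{s-1,p}$, in which case $r:=s-1$, or $\|f^{(r)}\|_p$ for an integer $r\ge0$.

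**Lemma 2.5.** *Let $\beta>\max\{r,0\}$ and $L>0$.*

*a) Let $A$ and $C_0$ be as in Proposition 2.4. There is $c_A>0$ such that the following holds for large $n$ and $n^{\beta/(2\beta+1)}\le\lambda\le C_0\sqrt n$. There is a finitely valued random function $\mu_\tau\in\mathcal H^\beta(L)$, independent of $\xi$ and with primitive supported in $A$, such that the signal $\mu=\mu_0+\mu_\tau$ satisfies*
$$\mathbf P\big\{\|\Psi(\hat\mu_\lambda)-\mu\|\ge c_A\,\delta^{(\beta-r)/(\beta+1)}\big\}\ge1/8$$
*for every second step $\Psi$ and every bounded $\mu_0$ whose primitive vanishes on $A$.*

*b) With the supremum taken over $\mathcal H^\beta(L)\cap C_c^\infty((0,1))$, we have for $0\le\lambda\le n$*
$$\inf_\Psi\sup_\mu\mathbf E\|\Psi(\hat\mu_\lambda)-\mu\|\gtrsim n^{-(\beta-r)/(2\beta+1)}+\delta^{(\beta-r)/(\beta+1)}.$$

*Proof.* Fix a nonzero $\Phi\in C_c^\infty((-1,1))$ with $|\Phi|\le1$. Given an integer $1\le h\le n|A|/12$, choose $J\asymp n/h$ integers $k_j$ in the middle third of $nA$, spaced $2h$ apart. Put
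$$\varphi_j(t):=c_2(h/n)^\beta\,\Phi'\Big(\frac{nt-k_j}h\Big),\qquad\mu_\tau:=\sum_j\tau_j\varphi_j,$$
with independent uniform signs $\tau_j$. For small $c_2=c_2(\beta,L)\le1$, we have $\mu_\tau\in\mathcal H^\beta(L)$. The partial sums $\theta^\circ$ belonging to $\mu_\tau$ are bounded by $n(h/n)^{\beta+1}$. Flipping $\tau_j$ changes them only for $|k-k_j|<h$.

Let $|f|_j$ be the highest-order part of $\|f\|$, with integration restricted to the window $|nt-k_j|<h$. Then $\|f\|^p\ge\sum_j|f|_j^p$ and $|\mu_0|_j=|\varphi_i|_j=0$ for $i\ne j$. By scaling, $|\varphi_j|_j\asymp(h/n)^{\beta-r+1/p}$.

Estimate $\tau_j$ by a sign $\hat\tau_j$ minimizing $|\Psi(\hat\mu_\lambda)-\hat\tau_j\varphi_j|_j$. A wrong sign forces $|\Psi(\hat\mu_\lambda)-\mu|_j\ge|\varphi_j|_j$. Suppose that each single flip changes the law of $\hat\mu_\lambda$ by at most $1-\kappa$ in total variation. Then each sign is wrong with probability at least $\kappa/2$. So, with probability at least $\kappa/4$, at least $\kappa J/4$ signs are wrong, and then
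$$\|\Psi(\hat\mu_\lambda)-\mu\|\gtrsim(h/n)^{\beta-r}.$$

For a), choose $h:=\lfloor cn\delta^{1/(\beta+1)}\rfloor$ with small $c>0$. The partial sums are bounded by $c^{\beta+1}\lambda$ on $nA$, and $\lambda\ge n^{\beta/(2\beta+1)}$ gives $h\le c\lambda^2$. Proposition 2.4 thus provides $\kappa=1/2$.

For b), let $A=[0,1]$ and $\mu_0=0$. If $h=\lfloor cn^{2\beta/(2\beta+1)}\rfloor$, a flip moves $\theta$ by at most $1$ in Euclidean norm. Hence, $\kappa=1/2$ works even for the raw data. This gives the classical first term, which dominates the second for $\lambda\le n^{\beta/(2\beta+1)}$. For larger $\lambda\le\sqrt n$, use a). For $\lambda\ge\sqrt n$, choose $h$ as in a) and use Lemma 2.2. □

### 2.4 Exact Convergence Rates

Fix $\alpha\in(0,1]$, $m\ge3$ and $L>0$. With suprema taken over $\mu\in\mathcal P^\alpha_m(L)$, the risks of the taut string and of the best second step are
$$R_n(\lambda):=\sup_\mu\mathbf E\|\hat\mu_\lambda-\mu\|_{s-1,p},\qquad R_n^*(\lambda):=\inf_\Psi\sup_\mu\mathbf E\|\Psi(\hat\mu_\lambda)-\mu\|_{s-1,p}.$$
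Clearly, $R_n^*(0)\le R_n^*(\lambda)\le R_n(\lambda)$, and $R_n^*(0)$ is the ordinary minimax risk. Define
$$q:=\max\Big\{sp,\,1+\frac1\alpha\Big\},\qquad\gamma:=1-s+\frac sq=\min\Big\{1-\frac s{1+\alpha},\,1-s+\frac1p\Big\}.$$

**Theorem 2.6.** *The following holds uniformly in $1\le\lambda\le n$.*

*a) $R_n(\lambda)\asymp(\lambda/n)^\gamma+V_n(\lambda)$, where*
$$V_n(\lambda):=\begin{cases}n^{-1/2},&s<1/2,\\ n^{-1/2}\log^{1/p}(e+n/\lambda^2),&s=1/2,\\ n^{s-1}\lambda^{1-2s},&s>1/2.\end{cases}$$

*b) $R_n^*(\lambda)\gtrsim(\lambda/n)^\gamma+n^{-1/2}$.*

*c) If $s\ne1/2$, then $R_n^*(\lambda)\asymp(\lambda/n)^\gamma+\rho_n$ and $R_n^*(0)\asymp\rho_n$, where*
$$\rho_n:=\begin{cases}n^{-1/2},&s<1/2,\\ n^{-(1+\alpha-s)/(2\alpha+1)}+(n^{-1}\log n)^{1-s+1/p},&s>1/2.\end{cases}$$

The rate $\rho_n$ for the raw data is of the kind familiar from [5] and serves as a benchmark.

*Proof.* *Step 1: Part b).* Comparing the constant signals $0$ and $n^{-1/2}$ gives $R_n^*(0)\gtrsim n^{-1/2}$. Lemma 2.5 b) with $\beta=\alpha$ gives the term $\delta^{1-s/(1+\alpha)}$.

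It remains to obtain $\delta^{1-s+1/p}$. Let $k_0:=\lfloor n/2\rfloor$ and $h:=\max\{1,\lfloor c\lambda\rfloor\}$ with small $c>0$. Consider $L$ times the indicators of $(\frac{k_0-h}n,\frac{k_0}n]$ and of $(\frac{k_0}n,\frac{k_0+h}n]$. Their primitives differ by a tent, so their distance is $\gtrsim(h/n)^{1-s+1/p}\gtrsim\delta^{1-s+1/p}$. Their partial sums are bounded by $Lh$ and agree for $|k-k_0|\ge h$.

If $c\lambda\ge1$, the distance between the laws of the two strings is bounded away from one. This follows from Proposition 2.4 for $\lambda\le\sqrt n$ and from Lemma 2.2 for $\lambda\ge\sqrt n$. If $c\lambda<1$, the same is true of the raw data, whose means are $\sqrt2L$ apart. The two-point bound proves b).

*Step 2: The upper bound in a).* Let $d(t)$ be the distance from $t$ to the endpoints of the pieces of $\mu$. Apply Lemma 2.1 with $b=\min\{\delta^{1/(1+\alpha)},d(t)/4\}$ if $d(t)\ge4\delta$, and with $b=1$ otherwise. This yields
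$$|\hat\mu_\lambda-\mu|\lesssim g+Z,\qquad g:=\delta^{\alpha/(1+\alpha)}+\min\{1,\delta/d\},\qquad\|g\|_q\lesssim\delta^{1/q}, \tag{2.5}$$
where the last estimate uses $q\ge1+1/\alpha$.

Put $D:=S-M$. By Equation (2.2), $\mathbf E\|D\|_p\lesssim\delta+n^{-1/2}\lesssim\delta^\gamma+V_n(\lambda)$. This settles $s=0$. Since $\mathbf EZ(t)^p\lesssim\lambda^{-p}$, Equation (2.5) settles $s=1$.

For $0<s<1$, let $g^*$ be the Hardy–Littlewood maximal function of $g$. Equations (2.2) and (2.5) give
$$\begin{aligned}\big(\mathbf E|D(t+u)-D(t)|^p\big)^{1/p}&\lesssim\min\big\{\delta+\sqrt{u/n},\ ug^*(t)+u/\lambda\big\}\\&\lesssim\min\{\delta,ug^*(t)\}+\min\big\{\sqrt{u/n},\,u/\lambda\big\}.\end{aligned}$$
To verify the second line, put $\ell:=\lambda^2/n$. For $u\ge\ell$, we have $\delta\le\sqrt{u/n}\le u/\lambda$. For $u\le\ell$, both inequalities are reversed.

We integrate the $p$-th powers against $u^{-1-sp}\,\mathrm du\,\mathrm dt$. For the first term, we split at $u=\delta/g^*(t)$, as in Hedberg's argument [10]. Using $sp\le q$ and the maximal theorem in $L^q$, its contribution is at most a constant times
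$$\delta^{(1-s)p}\int_0^1g^*(t)^{sp}\,\mathrm dt\lesssim\delta^{(1-s)p}\|g\|_q^{sp}\lesssim\delta^{\gamma p}.$$
For the second term, splitting at $u=\ell$ gives a contribution $\lesssim V_n(\lambda)^p$.

*Step 3: The lower bound in a).* If $s<1/2$ or $\ell>1/400$, then $V_n(\lambda)\lesssim n^{-1/2}$ and b) suffices. Otherwise, take $\mu=0$, so that $|D-N|\le\delta=\sqrt{\ell/n}$. For $u\ge3/n$, the variance of $N(t+u)-N(t)$ is at least $u/(3n)$. Hence,
$$\mathbf E|D(t+u)-D(t)|\ge\tfrac14\sqrt{u/n}\qquad\text{for }100\ell\le u\le\tfrac12,\ 0\le t\le\tfrac12.$$
For $1/2\le s<1$, Minkowski's inequality now gives
$$\mathbf E\|D\|_{W^{s,p}}\gtrsim n^{-1/2}\Big(\int_{100\ell}^{1/2}u^{p/2-1-sp}\,\mathrm du\Big)^{1/p}\gtrsim V_n(\lambda).$$
For $s=1$, use $\|D'\|_1\ge u^{-1}\int_0^{1/2}|D(t+u)-D(t)|\,\mathrm dt$ with $u=100\ell$.

*Step 4: Part c).* For $s<1/2$, the bounds on $R_n^*(\lambda)$ follow from a) and b). Let $s>1/2$. Lemma 2.5 b) bounds $R_n^*(0)$ from below by the first term of $\rho_n$.

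For the second term, take $\lfloor\sqrt n\rfloor$ signals $L\mathbf 1_I$ with disjoint intervals $I$, each consisting of $h=\lfloor c\log n\rfloor$ cells. Their mutual distances are $\gtrsim(h/n)^{1-s+1/p}$, and their mutual Kullback–Leibler divergences equal $L^2h$. For small $c$, Fano's lemma [15, Chapter 2] gives the claim. A second step attaining $\delta^\gamma+\rho_n$ is constructed in the Appendix.

Finally, in both cases, $R_n^*(0)\le R_n^*(1)\lesssim n^{-\gamma}+\rho_n\lesssim\rho_n$. □

**Corollary 2.7.** *a) For $\lambda=C_0\sqrt n$ and all $s\in[0,1]$, we have $R_n(\lambda)\asymp R_n^*(\lambda)\asymp n^{-\gamma/2}$.*

*b) For $s>1/2$, we have $\inf_{1\le\lambda\le n}R_n(\lambda)\asymp n^{-\gamma q/(q+1)}$. This is the minimax rate if $sp\le1+1/\alpha$. Otherwise, it is slower by a power of $n$.*

*Proof.* Part a) is immediate. In b), $R_n(\lambda)\asymp\delta^{1-s}(\delta^{s/q}+\lambda^{-s})$ is the sum of an increasing and a decreasing power of $\lambda$. They balance at $\lambda=n^{1/(q+1)}$. If $q=1+1/\alpha$, the result is the first term of $\rho_n$. If $q>1+1/\alpha$, the balancing radius is smaller by a power of $n$, so $V_n$ exceeds that term by a power of $n$. It also exceeds the second term, since $\gamma q/(q+1)<\gamma=1-s+1/p$. □

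**Remark 2.8.** The exponent $(1-s)/2$ of [11, Theorem 2.8] can thus be raised by exactly $s/(2q)$, uniformly over $\mathcal P_m^\alpha(L)$. For $0<s<1/2$, the raw data allow the rate $n^{-1/2}$, whereas no function of the string of radius $C_0\sqrt n$ does.

The theorems in [11] concern a fixed signal. Because Proposition 2.4 is local, it also gives a lower bound in that setting.

**Theorem 2.9.** *Let $\lambda=C_0\sqrt n$. For any second steps $\Psi_n$ and any positive numbers $\varepsilon_n\to0$, there is a single $\mu\in C^\alpha([0,1])$ with*
$$\limsup_{n\to\infty}\mathbf P\Big\{\|\Psi_n(\hat\mu_\lambda)-\mu\|_{s-1,p}\ge\varepsilon_n\,n^{-\frac12+\frac s{2(1+\alpha)}}\Big\}\ge\frac18.$$

*Proof.* Choose disjoint intervals $A_1,A_2,\ldots\subset[0,1]$. For each $i$, apply Lemma 2.5 a) with $A=A_i$ and $\beta=\alpha$. Take the sample size $n_i>n_{i-1}$ so large that $\varepsilon_{n_i}\le c_{A_i}C_0^{1-s/(1+\alpha)}$. Let $\mu$ be the sum of the resulting random functions, drawn independently. Their supports are disjoint, so $\mu\in\mathcal H^\alpha(2L)$.

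Condition on all summands but the $i$-th. This shows that the probability in the theorem at $n=n_i$, averaged over $\mu$, is at least $1/8$. By the reverse Fatou lemma, some realization of $\mu$ has the asserted property. □

In particular, the rate $n^{-1/2}$ of [11, Theorem 2.4] extends to no space $W^{s-1,p}$ with $s>0$, even for fixed signals.

### 2.5 Tubes of Variable Width

One might hope to remove the gap in Corollary 2.7 b) by reshaping the tube or by choosing its radius from the data. Given a profile $\Lambda\in[0,\infty)^{n-1}$ and $\vartheta\ge0$, let $\hat\mu_{\vartheta\Lambda}$ be the estimate from the tube with radius $\vartheta\Lambda_k$ at $k$. It is characterized by Equation (2.1) with $\vartheta\Lambda_k$ in place of $\lambda$. Let $\mathcal V(L)$ be the set of signals with $|\mu|\le L$ and total variation at most $2L$.

**Theorem 2.10.** *Let $2<p<\infty$ and $L>0$.*

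*a) There is $c>0$ such that, for any deterministic profiles $\Lambda=\Lambda(n)$, there are intervals $I_n$ for which the signals $\mu=L\mathbf 1_{I_n}\in\mathcal V(L)$ satisfy*
$$\mathbf P\Big\{\inf_{\vartheta\ge0}\|\hat\mu_{\vartheta\Lambda}-\mu\|_p\ge c\,n^{-1/(p+1)}\Big\}\to1.$$

*b) For the constant radius $\lambda=n^{1/(p+1)}$, we have $\sup_{\mu\in\mathcal V(L)}\mathbf E\|\hat\mu_\lambda-\mu\|_p\lesssim n^{-1/(p+1)}$.*

*Proof.* a) Let $h:=\lceil n^{1/(p+1)}\rceil$. Split $\{1,\dots,n-1\}$ into consecutive windows $W_1,W_2,\ldots$ of $3h$ indices, discarding the remainder. Let $k_j$ minimize $\Lambda$ over $W_j$. Let $W$ be a window for which this minimum is largest, and denote its value by $\Lambda_*$. We take $I_n$ to be the union of the cells in the middle third of $W$.

For an integer $R\ge2$, consider the $J\asymp n/h^2$ disjoint intervals $U_i:=(k_{iRh},k_{(i+1)Rh}]$. Their lengths lie between $Rh^2$ and $6Rh^2$. Choose $R=R(L)$ so that $\mathbf E|\xi(U_i)|\ge(2L+4)h$. Both $h$ and $J$ tend to infinity. So, by the inequalities of Chebyshev and Kolmogorov, with probability tending to one,
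$$\sum_i|\xi(U_i)|\ge(2L+3)hJ\qquad\text{and}\qquad|\xi(I)|\le h\ \text{ for all intervals }I\subset W.$$
This event does not involve $\vartheta$. Assume it holds, let $\vartheta\ge0$, and let $v$ be the corresponding vector of slopes.

Suppose first that $\vartheta\Lambda_*\le(L+1)h$. Then $|v^\circ-y^\circ|\le(L+1)h$ at every $k_j$. Therefore,
$$\|\hat\mu_{\vartheta\Lambda}-\mu\|_p\ge\frac1n\sum_i|v(U_i)-\theta(U_i)|\ge\frac1n\sum_i\big(|\xi(U_i)|-2(L+1)h\big)\ge\frac{hJ}n\gtrsim\frac1h.$$

Suppose next that $\vartheta\Lambda_*>(L+1)h$. Assume each third of $W$ contains an index with $|v_k-\theta_k|<L/2$. Then some maximal interval $I=(i,j]$ on which $v>L/2$ has $i,j\in W$. Here, $i$ is a convex and $j$ a concave knot, so
$$0<v(I)=y(I)-\vartheta(\Lambda_i+\Lambda_j)\le(L+1)h-2\vartheta\Lambda_*<0,$$
which is absurd. Hence, $|v_k-\theta_k|\ge L/2$ on an entire third of $W$, and the error is at least $\frac L2(h/n)^{1/p}$.

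Both $1/h$ and $(h/n)^{1/p}$ are of order $n^{-1/(p+1)}$.

b) We may take $\mu$ right-continuous. Let $H$ be one plus the maximal function of the measure $|\mathrm d\mu|$. Apply Lemma 2.1 with $b=\sqrt{\delta/H(t)}$ if $\delta H(t)\le1$, and with $b=1$ otherwise. This gives $|\hat\mu_\lambda-\mu|\lesssim g+Z$ with $g:=\min\{1,\sqrt{\delta H}\}$. By the weak-type maximal inequality, $|\{g>u\}|\lesssim\delta u^{-2}$. Since $p>2$, it follows that $\|g\|_p^p\lesssim\delta$. The risk is thus $\lesssim\delta^{1/p}+1/\lambda$. □

## 3 The Limits of Two-Step State Recovery

In this section, $\mathcal A$ is linear. For $\mathcal K\subset\mathscr X$, define
$$\omega(\varepsilon):=\sup\big\{\|x\|_{\mathscr X}\,\big|\,x\in\mathcal K,\ \|\mathcal Ax\|_*\le\varepsilon\big\}.$$
For convex symmetric $\mathcal K$, this is, up to a factor of two, the error of optimal recovery when an adversary perturbs $\mathcal Ax$ by $\varepsilon$ in the norm $\|\cdot\|_*$ (cf. [14]). For linear functionals of data with white noise, Donoho [4] showed that the minimax risk is governed by the analogous modulus for the $L^2$-norm. After Step I), the much weaker norm $\|\cdot\|_*$ takes over, and it does so for every seminorm loss.

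**Theorem 3.1.** *Let $\lambda=C_0\sqrt n$. Let $\mathcal K=-\mathcal K$ be nonempty and convex with $B:=\sup_{x\in\mathcal K}\|\mathcal Ax\|_2<\infty$. There is $c=c(C_0)>0$ such that, for all $n$,*
$$c\,\omega(n^{-1/2})\le\inf_\Psi\sup_{x\in\mathcal K}\mathbf E\|\Psi(\hat\mu_\lambda)-x\|_{\mathscr X}\le2(3+C_0+B)\,\omega(n^{-1/2}).$$

*Proof.* Let $x\in\mathcal K$ with $\|\mathcal Ax\|_*\le n^{-1/2}$, and put $a:=\min\{1/2,C_0/4\}$. The states $\pm ax$ belong to $\mathcal K$, and their mean vectors satisfy the assumptions of Lemma 2.2. By the two-point bound, the risk is at least $\kappa a\|x\|_{\mathscr X}$. Taking the supremum over $x$ gives the lower bound.

For the upper bound, fix a sequence in $\mathcal K$ whose images are dense in $\mathcal A(\mathcal K)$. Let $\hat x$ be its first member for which $\|\mathcal A\hat x-\hat\mu_\lambda\|_*$ is within $n^{-1/2}$ of the infimum over $\mathcal K$. Put
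$$\zeta:=1+C_0+B+n^{-1/2}\max_k|\xi_k^\circ|.$$
For the true state $x$, Equation (2.2) gives $\|\hat\mu_\lambda-\mathcal Ax\|_*\le(\zeta-1)n^{-1/2}$. Hence, $\|\mathcal A(\hat x-x)\|_*\le2\zeta n^{-1/2}$. As $(\hat x-x)/(2\zeta)\in\mathcal K$, we conclude that $\|\hat x-x\|_{\mathscr X}\le2\zeta\,\omega(n^{-1/2})$. Doob's inequality gives $\mathbf E\zeta\le3+C_0+B$. □

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, second steps with risk $O(n^{-1/2})$ uniformly over $\mathcal K$ exist if and only if, for some constant $C$,*
$$\|x\|_{\mathscr X}\le C\|\mathcal Ax\|_*\qquad\text{for all }x\in\operatorname{span}\mathcal K. \tag{3.1}$$

*Proof.* Equation (3.1) implies $\omega(\varepsilon)\le C\varepsilon$. Conversely, let $\omega(n^{-1/2})\le Cn^{-1/2}$ for large $n$. Take $x\in\mathcal K$ and $u>\|\mathcal Ax\|_*$. For large $n$, the state $x/(u\sqrt n)$ is admissible in the definition of $\omega(n^{-1/2})$, so $\|x\|_{\mathscr X}\le Cu$. Homogeneity extends the bound to the span. □

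**Remark 3.3.** In [11, Equation (3.6)], Lipschitz stability is assumed with respect to a Sobolev norm of order at most $-1$. For linear problems on sets $\mathcal K$ as above, a suitable second step allows this to be relaxed to Equation (3.1). No second step allows more.

For iterated integration, we can determine the effect of every radius.

**Theorem 3.4.** *Let $\mathcal A$ be $r$-fold integration from $0$, with an integer $r\ge0$. Let $\nu>0$ and $\beta:=\nu+r$. Uniformly in $0\le\lambda\le n$,*
$$\inf_\Psi\sup_{x\in\mathcal H^\nu(L)}\mathbf E\|\Psi(\hat\mu_\lambda)-x\|_p\asymp n^{-\nu/(2\beta+1)}+(\lambda/n)^{\nu/(\beta+1)}.$$
*Thus, in this range, Step I) preserves the minimax rate if and only if $\lambda=O(n^{\beta/(2\beta+1)})$.*

*Proof.* Every $\mu\in C_c^\infty((0,1))$ satisfies $\mu=\mathcal A\mu^{(r)}$. The lower bound therefore follows from Lemma 2.5 b), applied to $\mathcal A\Psi$ and a sufficiently small ball.

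For the upper bound, put $b:=\max\{n^{-1/(2\beta+1)},\delta^{1/(\beta+1)}\}$. Let $P_i$, $0\le i<\beta$, be the orthonormal polynomials for the weight $u(1-u)$ on $[0,1]$. For $t\in[0,1]$, let $t_0:=\min\{t,1-b\}$ and define
$$K_t(t_0+bu):=b^{-1-r}u(1-u)\sum_iP_i(u)P_i^{(r)}\Big(\frac{t-t_0}b\Big)\qquad\text{for }u\in[0,1],$$
with $K_t=0$ elsewhere. Then $\int K_tP=P^{(r)}(t)$ for all polynomials $P$ of degree less than $\beta$.

The estimate $\hat x(t):=\int K_t\hat\mu_\lambda$ satisfies
$$\hat x(t)-x(t)=\Big(\int K_t\mu-\mu^{(r)}(t)\Big)+\int K_t\,\mathrm dN-\int K_t'\,(S-M-N).$$
By Taylor's formula, the first term is $O(b^\nu)$. The second is normal with standard deviation $O(n^{-1/2}b^{-r-1/2})$. By Equation (2.2), the third is $O((\delta+1/n)b^{-r-1})$. The choice of $b$ makes all three $O(b^\nu)$, uniformly in $t$. □

For $\lambda=C_0\sqrt n$, the rate is $n^{-\nu/(2\nu+2r+2)}$ instead of $n^{-\nu/(2\nu+2r+1)}$. Step I) thus adds exactly one half to the degree of ill-posedness.

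## 4 Examples and Applications

In both examples, $\lambda=C_0\sqrt n$ and $\alpha\in(1/2,1]$.

### 4.1 Linear Functionals

According to [11, Remark 2.5], the integral $\int f\mu$ can be estimated at the rate $n^{-1/2}$ when $f\in W_0^{1,p}$. The exact class of such test functions is now easy to identify. For $f\in L^1$, some function of $\hat\mu_\lambda$ attains this rate uniformly over $\mathcal H^\alpha(L)$ *if and only if $f$ agrees almost everywhere with a function of bounded variation.*

Indeed, apply Corollary 3.2 to the identity operator and the seminorm $|\int f\mu|$. If $f$ has bounded variation, Equation (3.1) follows by integration by parts. Conversely, Equation (3.1) gives $|\int f\phi'|\le C\max|\phi|$ for all $\phi\in C_c^\infty((0,1))$, so $f'$ is a finite measure.

With the raw data, every $f\in L^2$ is admissible. Integrating $f$ against the step function with values $y_k$ gives bias $O(n^{-\alpha})$ and variance $O(1/n)$.

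### 4.2 Euler–Bernoulli Beams

For the simply supported beam of [11, Section 4.2], normalized to unit length and stiffness, we have $\mathcal Ax=x^{(4)}$ with $x=x''=0$ at both ends. There, the deflection is recovered at the rate $n^{-1/2}$ in $W^{2,2}$. Let $\mathcal K$ consist of all deflections with load in $\mathcal H^\alpha(L)$.

Since $\int_0^1x'''=0$, we have $\max|x'''|\le2\|\mathcal Ax\|_*$, and the boundary conditions control the lower derivatives. By Corollary 3.2, the rate $n^{-1/2}$ is attainable in $W^{3,\infty}$, uniformly over $\mathcal K$.

It is attainable in no space $W^{3+s,p}$ with $0<s\le1$. Otherwise, $\|x'''\|_{W^{s,p}}\lesssim\max|x'''|$ would hold for all $x\in C_c^\infty((0,1))$, which fails for rapidly oscillating $x$.

## 5 Conclusions

Around a nearly flat signal, a taut string of radius $\lambda\lesssim\sqrt n$ may miss a perturbation entirely. It suffices that the perturbation changes the partial sums by at most a small multiple of $\lambda$, on a stretch whose length is at most a small multiple of $\lambda^2$. This fact yields lower bounds for every second step. At the radius of [11], it identifies the exact worst-case rate in the Sobolev scale, and linear problems on convex symmetric sets with bounded image reduce to deterministic optimal recovery. A smaller radius followed by a suitable second step restores the minimax rates in Theorems 2.6 c) and 3.4. For $s>1/2$ and $sp>1+1/\alpha$, changing the radius alone does not.

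Some cases are not covered. For $s=1/2$ and small radii, our bounds on $R_n^*(\lambda)$ differ by a logarithmic factor. The lower bounds use signals that are nearly constant on some interval, so they do not apply to classes of strictly monotone signals with slopes bounded below. Nor do they apply to tubes whose profile depends on the data, as in the local squeezing of [2].

## A A Thresholding Second Step

We prove that $R_n^*(\lambda)\lesssim\delta^\gamma+\rho_n$ for $1/2<s\le1$ and $1\le\lambda\le n$. The method is wavelet thresholding [5], with thresholds enlarged by the tube radius.

For a dyadic interval $I=[t,t']\subset[0,1]$, let $\psi_I$ be the tent of height one over $I$, and put
$$c_I(F):=F\big(\tfrac{t+t'}2\big)-\tfrac12\big(F(t)+F(t')\big).$$
Then $M(t)=M(1)t+\sum_Ic_I(M)\psi_I(t)$. Below, $u$ runs over the dyadic lengths. Interpolation between $L^p$ and $W^{1,p}$ gives
$$\Big\|\sum_{|I|=u}a_I\psi_I\Big\|_{W^{s,p}}\lesssim u^{1/p-s}\Big(\sum_{|I|=u}|a_I|^p\Big)^{1/p}. \tag{A.1}$$
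We sum this bound over the levels by the triangle inequality.

Let $b:=\max\{n^{-1/(2\alpha+1)},\delta^{1/(1+\alpha)}\}$, so that $b^{1+\alpha-s}\le\delta^\gamma+\rho_n$. Let $T_u:=C_1(\delta+\sqrt{u\log n/n})$ with a large constant $C_1\ge L$. For $|I|=u$, set
$$\hat c_I:=\begin{cases}c_I(S),&u\ge b,\\ c_I(S)\,\mathbf 1\{|c_I(S)|>2T_u\},&1/n\le u<b,\\ 0,&u<1/n.\end{cases}$$
The second step is the derivative of $S(1)t+\sum_I\hat c_I\psi_I(t)$.

By Equation (2.2), $e_I:=c_I(S)-c_I(M)$ is $O(\delta)$ plus a centered normal variable of variance at most $u/n$. Since $s>1/2$, the linear term and the levels $u\ge b$ contribute to the risk at most a constant times
$$\sum_{u\ge b}u^{-s}\big(\delta+\sqrt{u/n}\big)\lesssim\delta b^{-s}+n^{-1/2}b^{1/2-s}\lesssim b^{1+\alpha-s}.$$

For $1/n\le u<b$, distinguishing between kept and discarded coefficients gives
$$|\hat c_I-c_I(M)|\le3\min\{|c_I(M)|,T_u\}+3|e_I|\,\mathbf 1\{|e_I|>T_u\}.$$
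For large $C_1$, Gaussian tail bounds make the total contribution of the last term $O(1/n)$. For $u<1/n$, the inequality holds without that term, because $|c_I(M)|\le Lu\le T_u$.

If the interior of $I$ lies in one piece of $\mu$, then $|c_I(M)|\le Lu^{1+\alpha}$. By Equation (A.1), these intervals contribute $\lesssim\sum_{u<b}u^{1+\alpha-s}\lesssim b^{1+\alpha-s}$.

At most $m$ intervals remain on each level, and for them $|c_I(M)|\le Lu$. Their contribution is at most a constant times
$$\begin{aligned}&\sum_uu^{1/p-s}\Big(\min\{u,\delta\}+\min\big\{u,\sqrt{u\log n/n}\big\}\Big)\\&\qquad\lesssim\delta^{1-s+1/p}+\delta\log\frac e\delta+\Big(\frac{\log n}n\Big)^{1-s+1/p}+\frac{\log^{3/2}n}{\sqrt n}.\end{aligned}$$
Since $\gamma<1$ and $(1+\alpha-s)/(2\alpha+1)<1/2$, the right-hand side is $\lesssim\delta^\gamma+\rho_n$. □
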